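\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{Rq}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Estimating the covariance map of log-concave matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be an $n\times m$ isotropic log-concave matrix, with $n\le m$. We show that $N$ samples determine the map $M\mapsto\E AMA^t$, as an operator between Hilbert--Schmidt spaces, with expected error at most $C/\sqrt N$ in all dimensions. In particular, square isotropic log-concave matrices give quantum expanders of bounded degree. Log-concavity enters only through the Poincar\'e inequality supplied by the recent proof of the Kannan--Lov\'asz--Simonovits conjecture. The method also gives a Haagerup--Thorbj{\o}rnsen inequality for matrices satisfying a Poincar\'e inequality, when the number of summands and the size of the coefficients are not too large. As an application, the two factors of a Kronecker product covariance of a centered log-concave matrix can be estimated with relative spectral error $\varepsilon$ from $Cm/(n\varepsilon^2)$ samples.
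\end{abstract}

\maketitle

\section{Introduction}

A logarithm separates general random vectors from log-concave ones in covariance estimation. For an isotropic vector of length $\sqrt n$ in $\R^n$, about $n\log n$ samples are sufficient \cite{Rud} and sometimes necessary. For a log-concave vector, $Cn/\varepsilon^2$ samples give accuracy $\varepsilon$. This was proved by Adamczak, Litvak, Pajor and Tomczak-Jaegermann \cite{ALPT1,ALPT2}, in answer to a question from \cite{KLS}.

Youssef \cite{You}, building on Srivastava and Vershynin \cite{SV}, took up the problem for matrices. He calls an $n\times m$ random matrix $A$ \emph{isotropic log-concave} if $\sqrt m\,A$ is an isotropic log-concave vector of $\R^{nm}$ (for us, isotropic vectors are centered). He proves that $C(\varepsilon)n$ samples suffice to estimate $\E AA^t$.

The matrix $\E AA^t$ is the value at the identity of the \emph{covariance map}
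$$
\Phi(M)=\E AMA^t=\frac{\Tr M}{m}\,I_n,\qquad M\in\R^{m\times m}.
$$
The other values matter as soon as the matrix $M$ is chosen after seeing the data. This happens, for instance, when both the rows and the columns of a random matrix have an unknown covariance. Set
$$
\Phi_N(M)=\frac1N\sum_{i=1}^NA_iMA_i^t ,
$$
and write $\|\cdot\|_{2\to2}$ for the norm of a map between spaces of matrices with their Hilbert--Schmidt norms. We ask the following question.

\medskip
\emph{How many copies $A_1,\dots,A_N$ of an isotropic log-concave matrix are needed to make $\|\Phi_N-\Phi\|_{2\to2}$ small?}
\medskip

No regularity of $AA^t$ can give an answer below $\log n$. Let $n=m=2^r$ and define $W_{u,v}e_x=(-1)^{v\cdot x}e_{x+u}$ for $u,v,x\in\mathbb F_2^r$. If $A$ is uniform among the matrices $\pm W_{u,v}$, then $\sqrt n A$ is isotropic and $AA^t=A^tA=I_n$. The matrices $W_{u,v}$ and $W_{u',v'}$ commute when $u\cdot v'=u'\cdot v$. So for $N<2r$ some traceless $W_{u',v'}$ commutes with all the samples, and $\|\Phi_N-\Phi\|_{2\to2}\ge1$.

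We show that log-concavity removes this logarithm too. Independence of the samples is not needed. We say that $A_1,\dots,A_N$ form an \emph{isotropic log-concave family} if $\sqrt m\,(A_1,\dots,A_N)$ is an isotropic log-concave vector of $\R^{Nnm}$. Independent isotropic log-concave matrices form such a family. Throughout, $c$ and $C$ are positive universal constants whose values may vary.

\begin{theo}\label{main}
Let $n\le m$, and let $A_1,\dots,A_N$ be an isotropic log-concave family of $n\times m$ matrices. Then
$$
\E\|\Phi_N-\Phi\|_{2\to2}\le\frac C{\sqrt N},\qquad
\Pp\Big(\|\Phi_N-\Phi\|_{2\to2}>\frac{Ct^2}{\sqrt N}\Big)\le e^{-t\sqrt m}\quad(t\ge1).
$$
If the $A_i$ are independent and $m\ge2$, the expectation is also at least $c/\sqrt N$.
\end{theo}

For $n=m$, an estimate of this kind says that $\Phi_N$ is a quantum expander of optimal order, up to a normalization (see Corollary~\ref{expander}). With $N$ bounded, it was obtained for Haar unitaries by Hastings \cite{Has}, for Gaussian matrices by Pisier \cite{Pis} and by Lancien and P\'erez-Garc\'ia \cite{LP}, and for blocks of Haar isometries in \cite{GJN}. These proofs rely on the exact form of the distribution. The universality theory of \cite{BBvH,BvH} reaches more general models, but it needs $N$ to grow with the dimension. Lancien and Youssef \cite{LY} treat matrices with independent entries for $N\ge(\log n)^{4+\delta}$, and Lancien \cite{Lan} treats unitary designs for $N$ at least polylogarithmic. Several of these works also identify the sharp constant, which we do not. Theorem~\ref{main} holds for every $N$, without symmetry and without independence of the entries.

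The proof works under the following matrix Poincar\'e assumption. Let $\Sy_d$ be the space of real symmetric $d\times d$ matrices, with the Hilbert--Schmidt norm.

\begin{defi}[Property $(MP)$]
A random vector $\xi$ in a Euclidean space satisfies $(P)$ if
$$
\operatorname{Var}f(\xi)\le\E|\nabla f|^2(\xi)
$$
for all locally Lipschitz $f$ with $f(\xi)\in L^2$, where $|\nabla f|(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{|y-x|}$. Random matrices $X_1,\dots,X_N\in\Sy_d$ satisfy $(MP)$ if they are centered and $\xi=\sqrt d\,(X_1,\dots,X_N)$ satisfies $(P)$.
\end{defi}

\begin{theo}\label{square}
If $X_1,\dots,X_N\in\Sy_d$ satisfy $(MP)$, then
$$
H=\frac1{\sqrt N}\sum_{i=1}^N\big(X_i\otimes X_i-\E X_i\otimes X_i\big)
$$
satisfies $\E\|H\|\le C$, and $\Pp(\|H\|>Ct^2)\le e^{-t\sqrt d}$ for all $t\ge1$.
\end{theo}

When $N$ is not too large, we can allow higher tensor powers and matrix coefficients.

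\begin{theo}\label{coefficients}
For every integer $k\ge1$ there is $c_k>0$ with the following property. Let $X_1,\dots,X_N\in\Sy_d$ satisfy $(MP)$, let $a_1,\dots,a_N\in\Sy_D$ be deterministic, and suppose that
\begin{equation}\label{range}
\log(2N)\,\log\log(16dD)\le c_k\log d .
\end{equation}
Then
$$
\E\Big\|\sum_{i=1}^N\big(X_i^{\otimes k}-\E X_i^{\otimes k}\big)\otimes a_i\Big\|\le C^k\Big\|\sum_{i=1}^Na_i^2\Big\|^{1/2}.
$$
\end{theo}

For Gaussian matrices and $k=1$, this is the inequality of Haagerup and Thorbj{\o}rnsen \cite{HT}, which holds in a wider range and with a sharp constant. For fixed $N$ and $k$ and large $d$, condition \eqref{range} allows $D=\exp(d^{\,c(N,k)})$. The general bounds of \cite{BBvH} cover arbitrary coefficients only for $D$ smaller than $d$, even for Gaussian $X_i$. We do not claim that \eqref{range} is optimal.

Finally we return to estimation. Suppose that we observe $Y_i=L_1A_iL_2^t$, where $L_1$ and $L_2$ are unknown invertible matrices, and that we want $\Sigma_1=L_1L_1^t$ and $\Sigma_2=L_2L_2^t$. The usual estimator is a positive definite solution of the Gaussian likelihood equations
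\begin{equation}\label{flipflop}
S_1=\frac1N\sum_{i=1}^NY_iS_2^{-1}Y_i^t,\qquad S_2=\frac m{Nn}\sum_{i=1}^NY_i^tS_1^{-1}Y_i .
\end{equation}

\begin{theo}\label{twosided}
Let $n\le m$ and $\varepsilon\in(0,1)$. Let $A_1,\dots,A_N$ be an isotropic log-concave family of $n\times m$ matrices, with $N\ge Cm/(n\varepsilon^2)$. With probability at least $1-e^{-\sqrt m}$, the system \eqref{flipflop} has a positive definite solution with
$$
(1-\varepsilon)\Sigma_l\preceq S_l\preceq(1+\varepsilon)\Sigma_l\qquad(l=1,2),
$$
and every positive definite solution equals $(\lambda S_1,\lambda^{-1}S_2)$ for some $\lambda>0$.
\end{theo}

Taking $n=1$ gives back the estimate of \cite{ALPT2}. For $n=m$, a bounded number of samples is enough. For Gaussian data, Franks, Oliveira, Ramachandran and Walter \cite{FORW} proved such a result with additional logarithms, together with lower bounds showing that the order $m/(n\varepsilon^2)$ cannot be improved. He and Cheng \cite{HC} recently reached the sharp sample threshold for Gaussian matrices and tensors. What is new in Theorem~\ref{twosided} is the passage to all log-concave laws.

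Our main tool is a refinement of the matrix Poincar\'e inequalities of Aoun, Banna and Youssef \cite{ABY} and Huang and Tropp \cite{HuT}, which would give Theorem~\ref{square} with an extra factor $\log d$. We show that this factor disappears once one controls partial traces of powers of $H$ of degree about $\log\log d$. At such low degrees, crude estimates are affordable. Improving the logarithm through higher order information is in the spirit of Tropp \cite{Tro} and of \cite{BBvH}, where the matrices are Gaussian.

Section 2 gives examples of $(MP)$ and derives Theorem~\ref{main} from Theorem~\ref{square}. Section 3 reduces Theorem~\ref{square} to Theorem~\ref{coefficients} and to a statement for large $N$, Theorem~\ref{many}. These are proved in Sections 4 and 5, using three propositions that are established in Section 6. Section 7 treats Theorem~\ref{twosided} and quantum expanders.

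\section{Property $(MP)$ and examples}

We write $\|\cdot\|$ for the operator norm and $\tr$ for the trace normalized by $\tr I=1$. For a random matrix or scalar $W$, we set $\|W\|_q=(\E\|W\|^q)^{1/q}$.

Property $(P)$ is preserved by $1$-Lipschitz maps and by taking independent products. It implies exponential concentration (\cite{GM}, see also \cite[Chapter 3]{Led}): for $1$-Lipschitz $f$ and $t,q\ge1$,
\begin{equation}\label{conc}
\Pp\big(|f(\xi)-\E f(\xi)|>Ct\big)\le e^{-t},\qquad\|f(\xi)-\E f(\xi)\|_q\le Cq .
\end{equation}
In particular, $(P)$ applies to all polynomials.

\subsection{Independent entries and Lipschitz images}

Independent symmetric matrices whose entries on and above the diagonal are independent, centered and satisfy $(P)$ have property $(MP)$ after division by $\sqrt{2d}$.

If $f:\R\to\R$ is $1$-Lipschitz, then $X\mapsto f(X)$ is $1$-Lipschitz on $\Sy_d$. Hence $(MP)$ passes from $(X_i)$ to $(f(X_i)-\E f(X_i))$. This gives examples that are not log-concave and have dependent entries.

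\subsection{From log-concavity to $(MP)$}

We use the solution of the Kannan--Lov\'asz--Simonovits conjecture, in the form given by Bizeul, Klartag and Lehec. Their proof builds on a criterion of Song and Zhang.

\begin{theo}[{\cite[Theorem 1.1]{BKL}}]\label{kls}
There is a universal constant $\rho$ such that $Z/\rho$ satisfies $(P)$ for every isotropic log-concave vector $Z$, in any dimension.
\end{theo}

Theorems~\ref{square} and \ref{coefficients} do not depend on this result. For a rectangular matrix $A$, put $\widehat A=\left(\begin{smallmatrix}0&A\\A^t&0\end{smallmatrix}\right)$, so that $\|\widehat A\|=\|A\|$ and $\|\widehat A\|_{\HS}=\sqrt2\|A\|_{\HS}$.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $d=n+m\le2m$ and $X_i=\widehat A_i/(2\rho)$. Then $\sqrt d\,(X_i)_i$ is a $1$-Lipschitz image of $\sqrt m\,(A_i)_i/\rho$, so the $X_i$ satisfy $(MP)$. The matrix of $\Phi_N-\Phi$ is $\frac1N\sum_i(A_i\otimes A_i-\E A_i\otimes A_i)$. It is a submatrix of $4\rho^2H/\sqrt N$, with $H$ as in Theorem~\ref{square}. This gives both upper bounds.

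If the $A_i$ are independent, the expected squared Hilbert--Schmidt norm of this matrix is
$$
\frac1{N^2}\sum_i\Big(\E\|A_i\|_{\HS}^4-\frac nm\Big)\ge\frac1N\Big(n^2-\frac nm\Big).
$$
Its rank is at most $n^2$, so $\E\|\Phi_N-\Phi\|_{2\to2}^2\ge1/(2N)$ when $m\ge2$. The tail bound gives $\E\|\Phi_N-\Phi\|_{2\to2}^4\le C/N^2$. The lower bound now follows from H\"older's inequality.
\end{proof}

\section{Proof of Theorem~\ref{square}}

The values of $N$ that \eqref{range} leaves out are covered by the next result.

\begin{theo}\label{many}
Let $H$ be as in Theorem~\ref{square}, and suppose that
$$
\log(2N)\log\log(16d)>c_2\log d,
$$
where $c_2$ is the constant of Theorem~\ref{coefficients} for $k=2$. Then $\E\|H\|\le C$.
\end{theo}

We also need an auxiliary bound for a single matrix, proved in Section 6. For unconditional log-concave matrices, a bound of this type is in \cite{ALLPT}. For general log-concave matrices, one with logarithmic factors is announced in \cite{FLM}.

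\begin{prop}\label{norm}
There is a universal $C_0\ge1$ such that $\E\|X\|\le C_0$ whenever $X\in\Sy_d$ satisfies $(MP)$.
\end{prop}

Each member of a family with $(MP)$ has $(MP)$, and its norm is a $d^{-1/2}$-Lipschitz function of $\xi$. The function
$$
\kappa=\Big(\frac1N\sum_i\|X_i\|^2\Big)^{1/2}
$$
is $d^{-1/2}$-Lipschitz as well. By Proposition~\ref{norm} and \eqref{conc}, we have $\E\kappa\le C_1$ for a universal $C_1\ge1$, and for $q\ge1$
\begin{equation}\label{kappa}
\big\|(\|X_i\|-C_0)_+\big\|_q\le\frac{Cq}{\sqrt d},\qquad\big\|(\kappa-C_1)_+\big\|_q\le\frac{Cq}{\sqrt d}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{square}]
Either Theorem~\ref{many} applies, or Theorem~\ref{coefficients} applies with $k=2$, $D=1$ and $a_i=N^{-1/2}$. So $\E\|H\|\le C$.

Regard $H$ and $\kappa$ as functions of $\xi$. By Markov's inequality, the set $\mathcal A=\{\|H\|\le C,\ \kappa\le C\}$ has probability at least $1/2$ for a suitable $C$. Apply \eqref{conc} to the distance from $\mathcal A$, whose mean is then bounded by a constant. With probability at least $1-e^{-t\sqrt d}$ there is a point $\sqrt d\,(X_i')_i\in\mathcal A$ with $\sum_i\|X_i-X_i'\|_{\HS}^2\le Ct^2$. Let $H'$ and $\kappa'$ be the values at that point. Then $\kappa\le Ct$, and by Cauchy--Schwarz
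$$
\|H-H'\|\le\frac1{\sqrt N}\sum_i\|X_i-X_i'\|\big(\|X_i\|+\|X_i'\|\big)\le Ct(\kappa+\kappa')\le Ct^2 .\qedhere
$$
\end{proof}

\section{Proof of Theorem~\ref{coefficients}}

\subsection{Notations and two moment inequalities}

Let $\xi$ satisfy $(P)$. By a \emph{centered polynomial matrix} we mean a symmetric matrix $H$ whose entries are polynomials in $\xi$, with $\E H=0$. With $\partial_\alpha$ running over the derivatives along an orthonormal basis, define
$$
\Gamma(M)=\sum_\alpha(\partial_\alpha H)M(\partial_\alpha H),\qquad s_u=\|\E H^{2u}\|^{1/2}.
$$
The next two propositions are proved in Section 6.

\begin{prop}\label{higher}
Let $0\le j<p$ be integers, and let $H$ be a centered polynomial matrix of size at most $e^p$. Then
$$
\|H\|_{2p}\le C\|\Gamma(I)\|_p^{1/2}+Cp^{\frac1{j+1}}\,\|\Gamma(H^{2j})\|_p^{\frac1{2j+2}} .
$$
\end{prop}

The case $j=0$ is the known inequality \cite{ABY,HuT}
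\begin{equation}\label{crude}
\|H\|_{2p}\le Cp\,\|\Gamma(I)\|_p^{1/2},
\end{equation}
which we will also use for scalars. For $j\ge\log p$, the factor $p^{1/(j+1)}$ is at most $e$.

\begin{prop}\label{catalan}
Let $H$ be a centered polynomial matrix of any size, and let $\sigma\ge1$ and $j\ge1$. Suppose that a random variable $R\ge0$ satisfies $\E\big[R(1+\|H\|)^{2j}\big]\le1$ and
\begin{equation}\label{factor}
\|\Gamma(H^{2u})\|\le\sigma^2s_u^2+R\qquad(0\le u\le j).
\end{equation}
Then $s_j\le(12\sigma)^j$.
\end{prop}

\begin{cor}\label{criterion}
Let $p\ge2$ be an integer, let $j=\lceil\log p\rceil$, and let $H$ be a centered polynomial matrix of size at most $e^p$. If \eqref{factor} holds with $\sigma\ge1$, $R\ge0$ and $\|R(1+\|H\|)^{2j}\|_p\le1$, then $\E\|H\|\le C\sigma$.
\end{cor}

\begin{proof}
By \eqref{factor} and Proposition~\ref{catalan}, $\|\Gamma(I)\|_p\le\sigma^2+1$ and $\|\Gamma(H^{2j})\|_p\le\sigma^2(12\sigma)^{2j}+1$. Since $j<p$, Proposition~\ref{higher} applies.
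\end{proof}

\subsection{Reduction to a partial trace}

For a matrix $M$ on $\R^d\otimes\R^{d'}$ with blocks $(M_{rs})_{r,s\le d}$, let $\tau(M)=\frac1d\sum_rM_{rr}$. Note that
\begin{equation}\label{tau}
\|\tau(M)\|\le\|M\|,\qquad\|\tau(M)\|\le d^{-1/2}\|M\|_{\HS}.
\end{equation}
Let $X_1,\dots,X_N$ satisfy $(MP)$. Derivatives are always taken with respect to $\xi=\sqrt d\,(X_i)_i$. Put
$$
E_i=\E X_i^{\otimes k},\qquad Z_i=X_i^{\otimes k}-E_i,\qquad H=\sum_iZ_i\otimes a_i,\qquad b_i=X_i^{\otimes(k-1)}\otimes a_i .
$$
The two lemmas below do not use \eqref{range}.

\begin{lem}\label{gamma}
For every $u\ge0$, we have $\|\Gamma(H^{2u})\|\le k^2\,\big\|\sum_ib_i^2\big\|\,\|\tau(H^{2u})\|$.
\end{lem}

\begin{proof}
Let $M\succeq0$. The sum of $(F^t\otimes I)M(F\otimes I)$ over an orthonormal basis of $\R^{d\times d}$ does not depend on the basis. Computed with matrix units, it equals $d\,I\otimes\tau(M)$. All its terms are positive semidefinite. So for an orthonormal basis $(F_\alpha)$ of $\Sy_d$,
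$$
\frac1d\sum_{i,\alpha}(F_\alpha\otimes b_i)M(F_\alpha\otimes b_i)\preceq I\otimes\sum_ib_i\tau(M)b_i\preceq\Big\|\sum_ib_i^2\Big\|\,\|\tau(M)\|\,I .
$$
Let $\Pi_l$ exchange the tensor factors $1$ and $l$, with $\Pi_1=I$. Then $\Pi_l$ commutes with $H$, and $\partial_{i,\alpha}H=d^{-1/2}\sum_{l\le k}\Pi_l(F_\alpha\otimes b_i)\Pi_l$. Take $M=H^{2u}$ and use the inequality $(\sum_lV_l)M(\sum_lV_l)\preceq k\sum_lV_lMV_l$, valid for symmetric $V_1,\dots,V_k$.
\end{proof}

\begin{lem}\label{mean}
We have $\|E_i\|_{\HS}\le C(k)$, where $C(k)$ depends only on $k$.
\end{lem}

\begin{proof}
If $X_i'$ is an independent copy of $X_i$, then $\|E_i\|_{\HS}^2=\E(\Tr X_iX_i')^k$. Given $X_i'$, the variable $\Tr X_iX_i'$ is centered and $\|X_i'\|$-Lipschitz in $\xi$. So \eqref{conc} and \eqref{kappa} give $\|E_i\|_{\HS}^2\le(Ck)^k\,\E\|X_i'\|^k\le C(k)$.
\end{proof}

\subsection{Estimating the partial trace}

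For $k\ge2$ and bounded $N$, the matrix $\tau(H^{2j})$ need not be close to its mean. We will replace only its scalar coefficients by their means. The resulting polynomial is then controlled by the linear model.

\begin{proof}[Proof of Theorem~\ref{coefficients}]
We may assume that $\|\sum_ia_i^2\|=1$. Set
$$
p=\lceil k\log(16dD)\rceil,\qquad j=\lceil\log p\rceil,\qquad\Lambda=(2N)^j .
$$
Then $H$ has size at most $e^p$. We have $j\le\Lambda$ and $p\le\Lambda^2$, and any quantity $C(k)^j$ is at most a power of $\Lambda$ whose exponent depends only on $k$. Since $j\le(2+\log2k)\log\log(16dD)$, condition \eqref{range} gives $\Lambda\le d^{(2+\log2k)c_k}$. By taking $c_k$ small, we may therefore assume that each power $\Lambda^{C(k)}$ met below is at most $\sqrt d$.

Let $K=\max(1,\|X_1\|,\dots,\|X_N\|)$. By \eqref{kappa},
\begin{equation}\label{K}
\|K\|_q\le C_0+CNq/\sqrt d\le C\qquad\text{for }1\le q\le8kjp .
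\end{equation}
For a word $w=(i_1,\dots,i_l)$, write $|w|=l$ and $X_w=X_{i_1}\cdots X_{i_l}$, and likewise for other families. Define
$$
R=\sum_{1\le|w|\le2j}|\tr X_w-\E\tr X_w| .
$$
This sum has at most $\Lambda^2$ terms, and $|\nabla\tr X_w|\le2jK^{2j}/d$ for each of them. So \eqref{crude} and \eqref{K} give
\begin{equation}\label{R}
\|R\|_{2p}\le\Lambda^C/d .
\end{equation}

\smallskip
\emph{Step 1.} We claim that for all symmetric matrices $\beta_1,\dots,\beta_N$, of any common size,
\begin{equation}\label{universal}
\Big\|\sum_{|w|=2j}(\E\tr X_w)\,\beta_w\Big\|\le144^j\,\Big\|\sum_i\beta_i^2\Big\|^j .
\end{equation}
By homogeneity, assume that $\|\sum_i\beta_i^2\|=1$. Let $H'=\sum_iX_i\otimes\beta_i$, with associated $\Gamma'$ and $s_u'$. We have $\tau(H'^{2u})=\sum_{|w|=2u}(\tr X_w)\beta_w$ and $\|\beta_w\|\le1$. Lemma~\ref{gamma} with $k=1$ gives, for $u\le j$,
$$
\|\Gamma'(H'^{2u})\|\le\|\E\tau(H'^{2u})\|+R\le s_u'^2+R .
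$$
Also $1+\|H'\|\le2NK$. So $\E[R(1+\|H'\|)^{2j}]\le\Lambda^C/d\le1$, by \eqref{K} and \eqref{R}. Proposition~\ref{catalan} yields $\|\E\tau(H'^{2j})\|\le s_j'^2\le144^j$, which is \eqref{universal}.

\smallskip
\emph{Step 2.} Let $|w|=2j$ and expand the product $Z_w$. One term is $X_w^{\otimes k}$. Each of the other terms, fewer than $4^j$ in number, contains a factor $E_i$. By Lemma~\ref{mean},
$$
\|Z_w-X_w^{\otimes k}\|_{\HS}\le C(k)^jK^{2kj}.
$$
Now $\tau(H^{2j})=\sum_{|w|=2j}\tau(Z_w)\otimes a_w$ and $\tau(X_w^{\otimes k})\otimes a_w=(\tr X_w)b_w$. Using \eqref{tau} and $\|b_w\|\le K^{2kj}$, we get
$$
\Big\|\tau(H^{2j})-\sum_{|w|=2j}(\E\tr X_w)\,b_w\Big\|\le K^{2kj}\Big(\frac{N^{2j}C(k)^j}{\sqrt d}+R\Big)\le K^{2kj}(1+R).
$$
Inequality \eqref{universal} holds for all $\beta_i$. We may therefore apply it, at each outcome, to the random matrices $\beta_i=b_i$. They satisfy $\|\sum_ib_i^2\|\le K^{2k}$. With Lemma~\ref{gamma}, this gives
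$$
\|\Gamma(I)\|\le k^2K^{2k},\qquad\|\Gamma(H^{2j})\|\le k^2K^{2k(j+1)}\big(144^j+1+R\big).
$$
By \eqref{K}, \eqref{R} and Cauchy--Schwarz, $\|\Gamma(I)\|_p\le C^k$ and $\|\Gamma(H^{2j})\|_p\le C^{k(j+1)}$. Proposition~\ref{higher} now gives $\|H\|_{2p}\le C^k$.
\end{proof}

\section{Proof of Theorem~\ref{many}}

Here $k=2$, $D=1$ and $a_i=N^{-1/2}$. For large $N$, the partial traces $T_u=\tau(H^{2u})$ do concentrate around their means. This comes from the following bound on the differential of $H$, whose norm plays the role of the covariance parameter of \cite{BBvH}. Put $\delta=N^{-1/4}+d^{-1/2}$.

\begin{lem}\label{differential}
For $u\ge1$, we have $\big\|\sum_\alpha(\partial_\alpha T_u)^2\big\|^{1/2}\le Cu\,\delta\,(1+\|H\|)^{2u}$.
\end{lem}

\begin{proof}
Let $v$ be the operator norm of the differential of $\xi\mapsto H$, where the target has the Hilbert--Schmidt norm. In a unit direction $(V_i)_i$, this differential equals
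$$
\frac1{\sqrt{Nd}}\sum_i(V_i\otimes X_i+X_i\otimes V_i).
$$
Let $G_V=(\Tr V_iV_l)_{i,l}$ and $G_X=(\Tr X_iX_l)_{i,l}$. Since $G_V\succeq0$ has trace one,
$$
\Big\|\sum_iV_i\otimes X_i\Big\|_{\HS}^2=\Tr(G_VG_X)\le\|G_X\|_{\HS}=\Big\|\sum_iX_i\otimes X_i\Big\|_{\HS}\le d\sqrt N\|H\|+CN .
$$
The last step uses Lemma~\ref{mean}. Hence $v^2\le4\|H\|/\sqrt N+C/d$, and so $v\le C\delta(1+\|H\|)$. The differential of $\xi\mapsto H^{2u}$ has operator norm at most $2u\|H\|^{2u-1}v$.

Fix a unit vector $x\in\R^d$. Evaluating on matrix units shows that the linear map $M\mapsto\tau(M)x$, from $\R^{d^2\times d^2}$ to $\R^d$, has squared Hilbert--Schmidt norm $d\cdot d\cdot d^{-2}=1$. The sum $\sum_\alpha|(\partial_\alpha T_u)x|^2$ is the squared Hilbert--Schmidt norm of the composition of this map with the differential of $H^{2u}$. So it is at most $(2u\|H\|^{2u-1}v)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{many}]
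Let $p=\lceil2\log(16d)\rceil$ and $j=\lceil\log p\rceil$. Lemma~\ref{gamma} gives
\begin{equation}\label{gammaT}
\|\Gamma(H^{2u})\|\le4\kappa^2\|T_u\| .
\end{equation}
Taking $u=0$ and using \eqref{crude} and \eqref{kappa}, we get $\|H\|_{2q}\le Cq^2$ for all integers $q\ge p$. This proves the theorem for bounded $d$, so we may assume that $d$ is large.

Let $L$ denote any quantity of the form $\exp\big(C(\log\log16d)^2\big)$, possibly different at each occurrence. The assumption on $N$ gives
$$
\delta\le C\exp\big(-c\log d/\log\log16d\big),
$$
so $\delta L\le1$ for large $d$. The bound on $\|H\|_{2q}$ shows that
$$
\max_{u\le j}s_u^2\le L,\qquad\big\|(1+\|H\|)^{2j}\big\|_{4p}\le L .
$$
Apply \eqref{crude} to $T_u-\E T_u$, with $2p$ in place of $p$. By Lemma~\ref{differential},
$$
\|T_u-\E T_u\|_{4p}\le\delta L\qquad(1\le u\le j).
$$

Put $\zeta=(\kappa-C_1)_+$. Since $\|\E T_u\|\le s_u^2$ and $\kappa^2\le2C_1^2+2\zeta^2$, inequality \eqref{gammaT} implies \eqref{factor} with
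$$
\sigma^2=8C_1^2,\qquad R=8\zeta^2\max_{u\le j}s_u^2+4\kappa^2\sum_{u=1}^j\|T_u-\E T_u\| .
$$
By \eqref{kappa}, $\|\zeta^2\|_{2p}\le\delta L$ and $\|\kappa^2\|_{4p}\le L$. H\"older's inequality gives $\|R(1+\|H\|)^{2j}\|_p\le\delta L\le1$. Corollary~\ref{criterion} completes the proof.
\end{proof}

\section{Proofs of Propositions \ref{higher}, \ref{catalan} and \ref{norm}}

Let $H$ be a centered polynomial matrix and let $z$ be a unit vector. Applying $(P)$ to the coordinates of $Hz$ gives
\begin{equation}\label{s1}
s_1^2\le\E\|\Gamma(I)\| .
\end{equation}
Higher powers of $H$ are not centered. However, for $l\ge1$ and any unit vector $y$,
$$
\langle\E H^lz,y\rangle=\E\langle H^{l-1}z,Hy\rangle\le s_1\big(\E|H^{l-1}z|^2\big)^{1/2}.
$$
Applying $(P)$ to the coordinates of $H^lz$ therefore gives
\begin{equation}\label{basic}
\E|H^lz|^2\le s_1^2\,\E|H^{l-1}z|^2+\E\sum_\alpha|\partial_\alpha(H^l)z|^2 .
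\end{equation}

\subsection{High moments}

\begin{proof}[Proof of Proposition~\ref{higher}]
Let $(\lambda_r)$ be the eigenvalues of $H$, with orthonormal eigenvectors $(v_r)$, and let $\Delta(x,y)=\sum_{l=0}^{p-1}x^{p-1-l}y^l$. Then
$$
\|\partial_\alpha(H^p)\|_{\HS}^2=\sum_{r,s}\Delta(\lambda_r,\lambda_s)^2\,\langle(\partial_\alpha H)v_r,v_s\rangle^2 .
$$
If $|y|\le|x|/2$, then $|\Delta(x,y)|\le2|x|^{p-1}$. If $|x|/2<|y|\le|x|$, then
$$
|\Delta(x,y)|\le p|x|^{p-1}\le2^jp\,|x|^{p-1-j}|y|^j .
$$
By symmetry, $\Delta(x,y)^2\le f(x,y)+f(y,x)$ for all $x,y$, where
$$
f(x,y)=4x^{2p-2}+4^jp^2x^{2p-2j-2}y^{2j}.
$$
Consequently,
$$
\sum_\alpha\|\partial_\alpha(H^p)\|_{\HS}^2\le8\Tr\big(H^{2p-2}\Gamma(I)\big)+2\cdot4^jp^2\Tr\big(H^{2p-2j-2}\Gamma(H^{2j})\big).
$$

Put $\mu=(\E\tr H^{2p})^{1/2p}$ and $\gamma_u=\|\Gamma(H^{2u})\|_p$. For $0\le u<p$, Jensen's and H\"older's inequalities give
$$
\E\tr\big(H^{2p-2u-2}\Gamma(H^{2u})\big)\le\E\Big[\|\Gamma(H^{2u})\|\,(\tr H^{2p})^{1-\frac{u+1}p}\Big]\le\gamma_u\,\mu^{2p-2u-2}.
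$$
Average \eqref{basic}, with $l=p$, over an orthonormal basis of vectors $z$. With \eqref{s1}, we obtain
$$
\mu^{2p}\le9\gamma_0\,\mu^{2p-2}+2\cdot4^jp^2\gamma_j\,\mu^{2p-2j-2}.
$$
So either $\mu^2\le18\gamma_0$ or $\mu^{2j+2}\le4^{j+1}p^2\gamma_j$. Finally $\|H\|_{2p}\le\sqrt e\,\mu$, because $H$ has size at most $e^p$.
\end{proof}

\subsection{Low moments}

The Catalan recursion of Wigner's moment method survives here as an inequality.

\begin{proof}[Proof of Proposition~\ref{catalan}]
Let $t_u=\max(1,s_u)$, so that $t_0=1$. By \eqref{s1} and \eqref{factor}, $s_1^2\le2\sigma^2$. For $1\le l\le j$ we have $\partial_\alpha(H^l)=\sum_{u+v=l-1}H^u(\partial_\alpha H)H^v$, and each term satisfies
$$
\E\sum_\alpha|H^u(\partial_\alpha H)H^vz|^2=\E\langle\Gamma(H^{2u})H^vz,H^vz\rangle\le\sigma^2s_u^2s_v^2+1\le2\sigma^2t_u^2t_v^2 .
$$
Take square roots in \eqref{basic}, use the triangle inequality in $L^2$, and maximize over $z$. This gives
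$$
s_l\le\sqrt2\,\sigma\Big(t_{l-1}+\sum_{u+v=l-1}t_ut_v\Big),\qquad\text{hence}\qquad t_l\le3\sigma\sum_{u+v=l-1}t_ut_v .
$$
By induction, $t_l/(3\sigma)^l$ is at most the $l$-th Catalan number, which is at most $4^l$.
\end{proof}

\subsection{A single matrix}

Corollary~\ref{criterion} is now established. Neither it nor Lemma~\ref{gamma} relies on Proposition~\ref{norm}.

\begin{proof}[Proof of Proposition~\ref{norm}]
Take $H=X$, $p=\lceil\log(16d)\rceil$ and $j=\lceil\log p\rceil$. Lemma~\ref{gamma} with $k=N=D=1$ gives $\|\Gamma(X^{2u})\|\le\tr X^{2u}$. By \eqref{crude}, $\|X\|_{2q}\le Cq$ for integers $q\ge p$, which settles the case of bounded $d$.

Inequality \eqref{factor} holds with $\sigma=1$ and $R=\sum_{u=1}^j|\tr X^{2u}-\E\tr X^{2u}|$. Since $|\nabla\tr X^{2u}|\le2u\|X\|^{2u-1}/d$, the scalar case of \eqref{crude} gives
$$
\big\|R(1+\|X\|)^{2j}\big\|_p\le\|R\|_{2p}\,\big(1+\|X\|_{4jp}\big)^{2j}\le\frac{(Cjp)^{4j+2}}d .
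$$
The numerator is at most $\exp(C(\log\log16d)^2)$. So Corollary~\ref{criterion} applies for large $d$.
\end{proof}

\section{Putting a log-concave matrix in isotropic position}

The link between expansion and the equations \eqref{flipflop} comes from \cite{KLR,FORW}. We first truncate the equations, so that Theorem~\ref{main} turns them into a contraction. The fixed point is a Lipschitz function of the data, and concentration then shows that the truncation is inactive. To our knowledge, the plan of constraining the estimator, extending it by Kirszbraun's theorem and applying concentration is due to He and Cheng \cite{HC} in the Gaussian case. Here we have neither Gaussian tails nor a symmetry that identifies the mean of the estimator.

\subsection{Lipschitz matrices}

\begin{lem}\label{lipschitz}
Let $\xi$ satisfy $(P)$ and let $r\le s$. Let $W=W(\xi)$ be an $r\times s$ matrix that is $1$-Lipschitz for the Hilbert--Schmidt norm.
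\begin{enumerate}
\item[(a)] For $t\ge1$, we have $\Pp\big(\|W-\E W\|>C(\sqrt s+t)\big)\le e^{-t}$.
\item[(b)] If $\E W=0$, $T\in\Sy_s$ is deterministic with $\|T\|\le1$, and $1\le t\le\sqrt s$, then
$$
\Pp\big(\|WTW^t-\E WTW^t\|>C\sqrt s\,(\sqrt r+t)\big)\le e^{-t}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $(\widehat W-\E\widehat W)/\sqrt{2(r+s)}$ satisfies $(MP)$. So (a) follows from Proposition~\ref{norm} and \eqref{conc}.

For (b), use (a) to choose $C_2$ with $\Pp(\|W\|>C_2\sqrt s)\le e^{-2\sqrt s}$. Let $W'$ be the nearest point to $W$, in Hilbert--Schmidt norm, of the convex set $\{\|\cdot\|\le C_2\sqrt s\}$. The $r\times r$ matrix $W'TW'^t$ is $2C_2\sqrt s$-Lipschitz. By (a), it lies within $C\sqrt s(\sqrt r+t)$ of its mean, except with probability $e^{-2t}$. It equals $WTW^t$ except with probability $e^{-2t}$, and the two means differ by at most
$$
2\,\E\|W\|^2\mathbf 1_{\{W\ne W'\}}\le Cse^{-\sqrt s}\le C .
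$$
Since $2e^{-2t}\le e^{-t}$, this proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{twosided}}

The substitution $S_l\mapsto L_lS_lL_l^t$ reduces the problem to $Y_i=A_i$. Put
$$
h=\sqrt{\frac m{Nn}},\qquad\Psi_N(P)=\frac m{Nn}\sum_iA_i^tPA_i,\qquad\xi=\frac{\sqrt m}\rho\,(A_i)_i .
$$
The equations become $S_1=\Phi_N(S_2^{-1})$ and $S_2=\Psi_N(S_1^{-1})$. We may assume that $h$ is smaller than a suitable constant. We must find a solution with $\|S_l-I\|\le Ch$ and prove uniqueness.

Write $|M|_2=(\tr M^tM)^{1/2}$. For these normalized norms, $\Psi_N$ is the adjoint of $\Phi_N$. Hence $\Phi_N-\Phi$ and $\Psi_N-\E\Psi_N$ have the same norm
$$
\theta=\sqrt{m/n}\,\|\Phi_N-\Phi\|_{2\to2}.
$$
Apply Lemma~\ref{lipschitz}(b) with $t=3\sqrt m$ to the block rows $\frac{\sqrt m}\rho(A_1\cdots A_N)$ and $\frac{\sqrt m}\rho(A_1^t\cdots A_N^t)$, with $T$ block diagonal. For deterministic symmetric $P_0,Q_0$ of norm at most $3$, each of the bounds
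\begin{equation}\label{fixedinput}
\|\Phi_N(Q_0)-(\tr Q_0)I\|\le Ch,\qquad\|\Psi_N(P_0)-(\tr P_0)I\|\le Ch
\end{equation}
fails with probability at most $e^{-3\sqrt m}$. By Theorem~\ref{main}, the same is true of the bound $\theta\le Ch$. So, outside an event of probability $3e^{-3\sqrt m}$, we have $\theta\le Ch$ and $\xi$ belongs to
$$
\Omega=\Big\{\theta\le\tfrac1{48},\quad\|\Phi_N(I)-I\|\le\tfrac14,\quad\|\Psi_N(I)-I\|\le\tfrac14\Big\}.
$$

\smallskip
\emph{The truncated equations.} Let $g(x)=1/x$ on $[\frac12,\frac32]$, extended continuously by constants. Then $g$ is $4$-Lipschitz, with values in $[\frac23,2]$. For symmetric $S$, put $G(S)=g(S)/\tr g(S)$. This matrix lies in the compact convex set
$$
\mathcal D=\{M:\ 0\preceq M\preceq3I,\ \tr M=1\}
$$
of the appropriate size, and
$$
|G(S)-G(S')|_2\le6\,|g(S)-g(S')|_2\le24\,|S-S'|_2 .
$$
On pairs of elements of $\mathcal D$, of sizes $n$ and $m$, consider the map
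$$
(P,Q)\longmapsto\big(G(\Phi_N(Q)),\,G(\Psi_N(P))\big)
$$
and the distance $|P-P'|_2+|Q-Q'|_2$. Differences of elements of $\mathcal D$ are traceless, so they are annihilated by $\Phi$ and $\E\Psi_N$. On $\Omega$, the map is therefore a contraction of ratio at most $24\theta\le\frac12$. Let $(P(\xi),Q(\xi))$ be its fixed point.

\smallskip
\emph{Dependence on the data.} On $\Omega$, the block rows $(A_1\cdots A_N)$ and $(A_1^t\cdots A_N^t)$ have norms at most $\sqrt{2N}$ and $\sqrt{2Nn/m}$. So for fixed $P_0,Q_0\in\mathcal D$, the maps $\xi\mapsto\Phi_N(Q_0)$ and $\xi\mapsto\Psi_N(P_0)$ are $C(Nnm)^{-1/2}$-Lipschitz on $\Omega$ for $|\cdot|_2$. Since the contraction ratio is at most $\frac12$, the fixed point has the same property with a larger $C$.

In Hilbert--Schmidt norm, $P$ and $Q$ thus have Lipschitz constants $C/\sqrt{Nm}$ and $C/\sqrt{Nn}$ on $\Omega$. By Kirszbraun's theorem, followed by the projection onto $\mathcal D$, they extend to $\mathcal D$-valued maps on the whole space with the same constants. Let $\bar P,\bar Q\in\mathcal D$ be the means of these extensions. By Lemma~\ref{lipschitz}(a), for $t\ge1$ each of the bounds
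\begin{equation}\label{PQ}
\|P-\bar P\|\le C\frac{\sqrt n+t}{\sqrt{Nm}},\qquad\|Q-\bar Q\|\le C\frac{\sqrt m+t}{\sqrt{Nn}}
\end{equation}
fails with probability at most $e^{-t}$.

\smallskip
\emph{Removing the truncation.} Use \eqref{PQ} with $t=3\sqrt m$, and \eqref{fixedinput} with the deterministic matrices $\bar P$ and $\bar Q$. In all we have now excluded an event of probability at most $7e^{-3\sqrt m}\le e^{-\sqrt m}$. Outside it, the positivity of $\Phi_N$ gives
$$
\|\Phi_N(Q)-I\|\le\|\Phi_N(\bar Q)-I\|+\|\Phi_N(I)\|\,\|Q-\bar Q\|\le Ch .
$$
Likewise $\|\Psi_N(P)-I\|\le Ch$. Since $Ch\le\frac12$, the function $g$ acts on both matrices as the inverse. Hence
$$
P=\alpha^{-1}\Phi_N(Q)^{-1},\qquad Q=\beta^{-1}\Psi_N(P)^{-1},
$$
with scalars $\alpha,\beta$ within $Ch$ of $1$. Moreover $\alpha^{-1}=\tr(P\,\Phi_N(Q))=\tr(Q\,\Psi_N(P))=\beta^{-1}$. It follows that
$$
S_1=\Phi_N(Q)=(\alpha P)^{-1},\qquad S_2=\alpha\Psi_N(P)=Q^{-1}
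$$
solve the equations, and $\|S_l-I\|\le Ch$.

\smallskip
\emph{Uniqueness.} We use the geodesic convexity of the likelihood, observed by Wiesel \cite{Wie}. Let $(S_1',S_2')$ be another solution. Write $S_l'^{-1}=S_l^{-1/2}e^{U_l}S_l^{-1/2}$ with $U_l$ symmetric, put $B_i=S_1^{-1/2}A_iS_2^{-1/2}$, and define
$$
\varphi(x)=\frac1{Nn}\sum_i\big\|e^{xU_1/2}B_ie^{xU_2/2}\big\|_{\HS}^2-x(\tr U_1+\tr U_2).
$$
The equations for the two solutions give $\varphi'(0)=\varphi'(1)=0$. On the other hand,
$$
\varphi''(x)=\frac1{Nn}\sum_i\big\|e^{xU_1/2}(U_1B_i+B_iU_2)e^{xU_2/2}\big\|_{\HS}^2 .
$$
So $U_1B_i+B_iU_2=0$ for all $i$. Put $\nu=\tr U_2$ and
$$
V_1=S_1^{1/2}U_1S_1^{-1/2}+\nu I,\qquad V_2=S_2^{-1/2}U_2S_2^{1/2}-\nu I .
$$
Then $V_1A_i+A_iV_2=0$ and $\tr V_2=0$. On $\Omega$,
\begin{align*}
0&=\frac1{Nn}\sum_i\|V_1A_i+A_iV_2\|_{\HS}^2\\
&=\tr\big(V_1^tV_1\Phi_N(I)\big)+\tr\big(V_2V_2^t\Psi_N(I)\big)+2\tr\big(V_1^t\Phi_N(V_2)\big)\\
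&\ge\tfrac34\big(|V_1|_2^2+|V_2|_2^2\big)-2\theta\,|V_1|_2|V_2|_2 .
\end{align*}
Therefore $V_1=0$ and $V_2=0$, that is, $(S_1',S_2')=(e^\nu S_1,e^{-\nu}S_2)$. \qed

\subsection{Quantum expanders}

For square matrices, the solution of \eqref{flipflop} makes $\Phi_N$ exactly unital and trace preserving, and the spectral gap survives.

\begin{cor}\label{expander}
Let $A_1,\dots,A_N$ be an isotropic log-concave family of $n\times n$ matrices, with $N\ge C$. With probability at least $1-e^{-\sqrt n}$, there are positive definite $S_1,S_2$ with $\|S_l-I\|\le C/\sqrt N$ such that the matrices $K_i=N^{-1/2}S_1^{-1/2}A_iS_2^{-1/2}$ satisfy $\sum_iK_iK_i^t=\sum_iK_i^tK_i=I_n$ and
$$
\Big\|\sum_iK_iMK_i^t\Big\|_{\HS}\le\frac C{\sqrt N}\,\|M\|_{\HS}\qquad\text{whenever }\Tr M=0 .
$$
\end{cor}

\begin{proof}
Work on the event of the preceding proof, where $h=N^{-1/2}$ and $\theta\le Ch$. The two identities are the equations \eqref{flipflop}. Let $M'=S_2^{-1/2}MS_2^{-1/2}$. Since $M$ is traceless,
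$$
|\tr M'|=|\tr((S_2^{-1}-I)M)|\le Ch|M|_2 .
$$
Thus $|\Phi_N(M')|_2\le|\tr M'|+\theta|M'|_2\le Ch|M|_2$. It remains to note that $\sum_iK_iMK_i^t=S_1^{-1/2}\Phi_N(M')S_1^{-1/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALLPT} R. Adamczak, R. Lata{\l}a, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Chevet type inequality and norms of submatrices, \emph{Studia Math.} 210 (2012).

\bibitem{ALPT1} R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, \emph{J. Amer. Math. Soc.} 23 (2010).

\bibitem{ALPT2} R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, \emph{C. R. Math. Acad. Sci. Paris} 349 (2011).

\bibitem{ABY} R. Aoun, M. Banna, P. Youssef, Matrix Poincar\'e inequalities and concentration, \emph{Adv. Math.} 371 (2020).

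\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} 234 (2023).

\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{BvH} T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem{FLM} M. Fernandez V, G. V. Livshyts, S. Mui, On the smallest singular value of log-concave random matrices, arXiv:2508.17745.

\bibitem{FORW} C. Franks, R. Oliveira, A. Ramachandran, M. Walter, Near optimal sample complexity for matrix and tensor normal models via geodesic convexity, arXiv:2110.07583.

\bibitem{GJN} C. E. Gonz\'alez-Guill\'en, M. Junge, I. Nechita, On the spectral gap of random quantum channels, arXiv:1811.08847.

\bibitem{GM} M. Gromov, V. D. Milman, A topological application of the isoperimetric inequality, \emph{Amer. J. Math.} 105 (1983).

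\bibitem{HT} U. Haagerup, S. Thorbj{\o}rnsen, Random matrices and $K$-theory for exact $C^*$-algebras, \emph{Doc. Math.} 4 (1999).

\bibitem{Has} M. B. Hastings, Random unitaries give quantum expanders, \emph{Phys. Rev. A} 76 (2007).

\bibitem{HC} H. He, G. Cheng, Tensor-normal maximum likelihood estimation at the operator-norm sample threshold, arXiv:2608.10488.

\bibitem{HuT} D. Huang, J. A. Tropp, From Poincar\'e inequalities to nonlinear matrix concentration, \emph{Bernoulli} 27 (2021).

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, \emph{Random Structures Algorithms} 11 (1997).

\bibitem{KLR} T. C. Kwok, L. C. Lau, A. Ramachandran, Spectral analysis of matrix scaling and operator scaling, arXiv:1904.03213.

\bibitem{Lan} C. Lancien, Optimal quantum (tensor product) expanders from unitary designs, arXiv:2409.17971.

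\bibitem{LP} C. Lancien, D. P\'erez-Garc\'ia, Correlation length in random MPS and PEPS, \emph{Ann. Henri Poincar\'e} 23 (2022).

\bibitem{LY} C. Lancien, P. Youssef, A note on quantum expanders, arXiv:2302.07772.

\bibitem{Led} M. Ledoux, \emph{The concentration of measure phenomenon}, Amer. Math. Soc., 2001.

\bibitem{Pis} G. Pisier, Quantum expanders and geometry of operator spaces, \emph{J. Eur. Math. Soc.} 16 (2014).

\bibitem{Rud} M. Rudelson, Random vectors in the isotropic position, \emph{J. Funct. Anal.} 164 (1999).

\bibitem{SV} N. Srivastava, R. Vershynin, Covariance estimation for distributions with $2+\varepsilon$ moments, \emph{Ann. Probab.} 41 (2013).

\bibitem{Tro} J. A. Tropp, Second-order matrix concentration inequalities, \emph{Appl. Comput. Harmon. Anal.} 44 (2018).

\bibitem{Wie} A. Wiesel, Geodesic convexity and covariance estimation, \emph{IEEE Trans. Signal Process.} 60 (2012).

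\bibitem{You} P. Youssef, Estimating the covariance of random matrices, \emph{Electron. J. Probab.} 18 (2013); arXiv:1301.6607.

\end{thebibliography}

\end{document}
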